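# A STAIRCASE OF THRESHOLDS FOR CONVEX GRAPH CLUSTERING UNDER GEOMETRIC NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dense clusters in a graph can be found by a convex program that splits the adjacency matrix into a low-rank part and a sparse part. For $n$ nodes and independent edges, the smallest effective density of a cluster that this program can handle has order $\sqrt n$. We ask what happens when the edges outside the clusters come from hidden node positions in dimension $d$. The edges remain pairwise independent, but the noise now has spectral norm at least of order $n/\sqrt d$. We show that the program does polynomially better than this norm suggests. Outside a degenerate case, its threshold has order $n/d^{r}+\sqrt n$, where the integer $r\ge1$ is determined by a Gaussian moment problem. For random geometric graphs, $r$ passes through every positive integer as the edge density decreases. When $d^{2r}=o(n)$ we also find the exact constant, which depends on the effective densities of all the clusters.

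*Index Terms*— Graph clustering, nuclear norm, random geometric graphs, effective density, moment problem.

## 1. INTRODUCTION

In a social or biological network, the edges that do not belong to a community are seldom independent. Nodes with similar unobserved attributes tend to be linked, which is the premise of latent space models [1]. A clustering method has to separate the communities from this structured background.

We study the following program [2–4], which takes an adjacency matrix $\mathbf A$ and a parameter $\lambda>0$:

$$
\min_{\mathbf L,\mathbf S}\ \|\mathbf L\|_\star+\lambda\|\mathbf S\|_1
\quad\text{subject to}\quad \mathbf L+\mathbf S=\mathbf A,\quad 0\le \mathbf L_{ij}\le 1. \tag{1}
$$

Here $\|\cdot\|_\star$ is the nuclear norm and $\|\cdot\|_1$ is the entrywise $\ell_1$-norm.

Vinayak, Oymak and Hassibi [4] analyzed Program 1 in terms of the *effective density* $n_l(2p_l-1)$ of a cluster with size $n_l$ and edge density $p_l$. Their condition for success comes from the spectral norm of the noise. Their condition for failure comes from counting the noise edges. For independent edges and small clusters, the two agree within a factor of 4. For a geometric background they differ by a power of $n$. Which of them describes the program?

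In general, neither does. For latent dimension $d$, we find a threshold of order $n/d^r+\sqrt n$. The integer $r$ is the least degree of a polynomial in the latent inner product whose square puts as much weight on edges as on non-edges. For a random geometric graph of density $q$, we have $r=1$ when $0.134<q<1/2$ and $r=2$ when $0.031<q<0.133$. As $q\to0$, we have $r\sim\frac12\log(1/q)$.

Our second contribution is the exact range of successful $\lambda$, to leading order, when $d^{2r}=o(n)$. Every node contributes a load, and recovery requires the total load to stay below an explicit capacity. A cluster with effective density to spare contributes less per node, so strong clusters help the recovery of weak ones.

The guarantees in [2–6] for Program 1 and its variants use dual certificates that are essentially linear in the noise. Arguments through the spectral norm of that noise stop at $n/\sqrt d$ here. One can also combine robustness to monotone changes [5, 7] with the coupling of Bangachev and Bresler [8], which places a random geometric graph inside an Erdős–Rényi graph. This gives the order $\sqrt n$ when $d\gg n\log^4n$, and no such coupling exists for $d=o(n)$. We reach $\sqrt n$ already at $d=n^{1/(2r)}$. Other related work treats spectral clustering under a planar geometric perturbation [9], cliques planted in geometric graphs [10], a semidefinite program for two latent Gaussian communities [11], and geometry planted in an independent background [12]. We know of no earlier result that determines the threshold of Program 1 under geometric noise.

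Our certificate follows the subgradient and projection scheme of [2, 4]. We supply it with a polynomial majorant, in the spirit of the linear programming bound of Delsarte, Goethals and Seidel [13]. The majorant comes from classical moment duality [14]. Separating a kernel matrix by harmonic degree is familiar from [15].

Section 2 gives the model and Section 3 the results. Section 4 evaluates the constants, and Section 5 lists what remains open. The proofs are in Sections 7–9.

## 2. MODEL

The nodes $[n]$ are divided into clusters $\mathcal C_1,\dots,\mathcal C_K$ of sizes $n_1,\dots,n_K$ and a possibly empty set of $n_{K+1}$ outliers. Let $\mathcal R=\bigcup_{l\le K}\mathcal C_l\times\mathcal C_l$. The matrix $\mathbf A$ is symmetric with unit diagonal.

Throughout, $Z$ is a standard normal variable. Fix a nondecreasing *link* $\sigma:\mathbb R\to[0,1]$ such that
$$q:=\mathbb E\,\sigma(Z)<\tfrac12<\sup\sigma .$$

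**Definition 1** (Geometric Background Model). *Let $x_1,\dots,x_n$ be independent and uniform on the unit sphere of $\mathbb R^d$, and put $z_{ij}=\sqrt d\,\langle x_i,x_j\rangle$. Given these points, the entries $\mathbf A_{ij}$ with $i>j$ are independent, and*
$$
\mathbf A_{ij}\sim\begin{cases}\mathrm{Bernoulli}(p_l)&\text{if } i,j\in\mathcal C_l,\ l\le K,\\ \mathrm{Bernoulli}(\sigma(z_{ij}))&\text{otherwise.}\end{cases}
$$

The *threshold link* $\sigma(z)=\mathbb 1\{z>\tau\}$ gives the usual high-dimensional random geometric graph [16]. For any link, rotation invariance makes the variables $(z_{ij},\mathbf A_{ij})$, $i>j$, pairwise independent.

We let $n\to\infty$ and $d\to\infty$ at arbitrary relative rates, so the background density is $q+o(1)$. We assume that $\min_l p_l$ is at least a constant greater than $1/2$. We work in the small cluster regime $\max_{l\le K}n_l=o(n)$ of [4, Section 3.1]. The abbreviation w.h.p. means with probability tending to one.

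## 3. MAIN RESULTS

Let $\mathbf L^0$ be the indicator matrix of $\mathcal R$. Program 1 *succeeds* if $(\mathbf L^0,\mathbf A-\mathbf L^0)$ is its unique optimum, and *fails* if this pair is not optimal. We need the following quantities.

- The effective densities are $\mathbf{ED}_l=n_l(2p_l-1)$, and $\mathbf{ED}_{\min}=\min_{l\le K}\mathbf{ED}_l$.
- Put $b=2\sigma-1$ and $\beta(Q)=\mathbb E[b(Z)Q(Z)^2]$ for a real polynomial $Q$. Define
$$r=\min\{\deg Q: Q\ne0,\ \beta(Q)\ge0\},\qquad \kappa=\max\{\beta(Q): Q\text{ monic of degree }r\}.$$
- The *load* and the *effective size* are
$$T(\lambda)=\lambda n_{K+1}+\sum_{l\le K}n_l\max\Big\{\frac\lambda2,\frac1{\mathbf{ED}_l}\Big\},\qquad 
n_{\rm eff}=n_{K+1}+\sum_{l\le K}n_l\max\Big\{\frac12,\frac{\mathbf{ED}_{\min}}{\mathbf{ED}_l}\Big\}.$$

We have $r\ge1$ because $\beta(1)=2q-1<0$. We have $r<\infty$ because $b>0$ on a half-line and polynomials are dense in Gaussian $L^2$. The form $\beta$ is negative definite in degrees below $r$, so $\kappa$ is attained and $0\le\kappa<\infty$. Both $r$ and $\kappa$ depend only on the link. Also $n/2\le n_{\rm eff}\le n$ and $T(1/\mathbf{ED}_{\min})=n_{\rm eff}/\mathbf{ED}_{\min}$.

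**Theorem 1.** *For every $\epsilon\in(0,1)$ there are $C,\delta>0$, depending only on $\sigma$ and $\epsilon$, such that the following hold.*

1. *If $\mathbf{ED}_{\min}\le\max\{(\kappa-\epsilon)\,n_{\rm eff}/d^r,\ (1-\epsilon)\sqrt{qn}\}$, then w.h.p. Program 1 fails for all $\lambda>0$ simultaneously.*
2. *If $\mathbf{ED}_{\min}\ge\max\{(\kappa+\epsilon)\,n_{\rm eff}/d^r,\ C\sqrt n\}$, then Program 1 with $\lambda=(1+\delta)/\mathbf{ED}_{\min}$ succeeds w.h.p.*

The next theorem treats a prescribed $\lambda=\lambda(n)$.

**Theorem 2.** *For every $\epsilon\in(0,1)$ there is $c=c(\sigma,\epsilon)>0$ such that the following hold.*

1. *Program 1 fails w.h.p. if at least one of these conditions holds:*
$$\lambda\,\mathbf{ED}_{\min}\le1-\epsilon,\qquad \lambda\ge\frac{1+\epsilon}{\sqrt{qn}},\qquad(\kappa-\epsilon)\,T(\lambda)\ge d^r .$$
2. *Program 1 succeeds w.h.p. if all of these conditions hold:*
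$$\lambda\,\mathbf{ED}_{\min}\ge1+\epsilon,\qquad \lambda\le\frac c{\sqrt n},\qquad(\kappa+\epsilon)\,T(\lambda)\le d^r .$$

The exponent $r$ arises as follows. If $\Pi$ is a polynomial of degree $m$, the matrix $(\Pi(z_{ij}))$ has nuclear norm of order $nd^{m/2}$. The choice $\Pi(z)=z$ detects the large eigenvalues of the noise. However, it changes sign, so the constraint $\mathbf L\ge0$ forbids moving in that direction. A square $\Pi=Q^2$ is allowed, but it reduces the $\ell_1$ term only if $\beta(Q)>0$.

### 3.1. Sharp Performance Bounds

Suppose $\kappa>0$. The threshold for $\mathbf{ED}_{\min}$ then has order $n/d^r+\sqrt n$ for every $d\to\infty$. When $d^{2r}=o(n)$, the two parts of Theorem 1 meet, and the threshold is
$$\mathbf{ED}_{\min}=(\kappa+o(1))\,\frac{n_{\rm eff}}{d^r}.$$

For identical clusters, $n_{\rm eff}=n$. If almost all nodes lie in clusters with $\mathbf{ED}_l\ge2\,\mathbf{ED}_{\min}$, the threshold for the weakest cluster is halved. For identical clusters of density $p$ and no outliers, the condition caps the number of clusters at $(2p-1)d^r/\kappa$, however large $n$ is.

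For comparison, the matrix $(z_{ij})$ is positive semidefinite with trace $n\sqrt d$. By pairwise independence, its inner product with $\mathbf A-\mathbb E\mathbf A$ is $(\mathbb E[Z\sigma(Z)]+o(1))n^2$ w.h.p. Since $\mathbb E[Z\sigma(Z)]>0$, we get $\|\mathbf A-\mathbb E\mathbf A\|=\Omega(n/\sqrt d)$. Thus the program recovers clusters whose sizes are smaller than the spectral norm of the noise by a factor of order $d^{\,r-1/2}$.

Failure is not caused by competing clusters in the background. The following statement is an analogue of the clique bounds in [16].

**Proposition 1.** *Suppose $d/\log^3n\to\infty$ and no clusters are planted. There is $C=C(\sigma)$ such that w.h.p. every set of at least $C\log n$ nodes has edge density below $1/2$.*

For $d=\lceil\log^4n\rceil$ and $\kappa>0$, this background nevertheless defeats the program up to effective densities of order $n/\log^{4r}n$.

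### 3.2. The Staircase

**Theorem 3.** *For the threshold link, there are densities $\frac12=q_0>q_1>q_2>\cdots$ such that $r=k$ exactly when $q_k\le q<q_{k-1}$. In this interval, $\kappa>0$ unless $q=q_k$. Moreover, $q_k=e^{-(2+o(1))k}$ as $k\to\infty$.*

Weighting the $\ell_1$ term, as in [5], also changes the exponent. For $t\in(0,1)$, give $|\mathbf S_{ij}|$ the weight $2(1-t)$ where $\mathbf A_{ij}=1$ and the weight $2t$ where $\mathbf A_{ij}=0$.

**Corollary 1.** *Suppose the clusters are cliques and $d\ge n^a$ for a fixed $a>0$. There are $t$ and $C$, depending only on $\sigma$ and $a$, such that the weighted program with a suitable $\lambda$ succeeds w.h.p. whenever all clusters have at least $C\sqrt n$ nodes.*

## 4. NUMERICAL EXAMPLES

Let $\Delta_k=\det\big(\mathbb E[b(Z)Z^{i+j}]\big)_{0\le i,j<k}$. Maximizing over the lower coefficients of a monic polynomial gives a Schur complement, so
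$$\kappa=\Delta_{r+1}/\Delta_r .$$

For the threshold link, let $\phi$ be the normal density at $\tau$. The entries of these determinants follow from $\mathbb E[b(Z)\mathrm{He}_k(Z)]=2\phi\,\mathrm{He}_{k-1}(\tau)$ for $k\ge1$, where $\mathrm{He}_k$ is the monic Hermite polynomial. On the first step,
$$\kappa=\frac{4\phi^2}{1-2q}+2\tau\phi-(1-2q).$$

The first two jumps are at $q_1\approx0.1337$ and $q_2\approx0.0301$. The table gives further values for identical clusters. They are evaluations of the formula, not simulations.

| $q$ | $r$ | threshold when $d^{2r}=o(n)$ | order $\sqrt n$ reached at |
|---|---|---|---|
| 0.30 | 1 | $1.17\,n/d$ | $d\asymp n^{1/2}$ |
| 0.20 | 1 | $0.39\,n/d$ | $d\asymp n^{1/2}$ |
| 0.10 | 2 | $6.29\,n/d^2$ | $d\asymp n^{1/4}$ |
| 0.05 | 2 | $0.97\,n/d^2$ | $d\asymp n^{1/4}$ |

## 5. DISCUSSION AND CONCLUSION

With independent edges and small clusters, the converse in [4] shows that a better certificate can gain only a constant factor. With geometric noise it gains a power of the dimension. The program achieves this without knowing or estimating the latent positions.

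Two cases are not fully resolved. When $d^{2r}=\Omega(n)$, we determine the order $\sqrt n$ but not its constant. When $\kappa=0$, as at the densities $q_k$, we prove the upper bound $o(n/d^r)+O(\sqrt n)$ without a matching lower bound in general. Our lower bounds concern Program 1 and do not rule out better algorithms.

## 7. PROOFS FOR SUCCESS

**Notation.** We write $\|\cdot\|$ for the spectral norm and $|\cdot|$ for the Euclidean norm. The matrix $\mathbf X_{\mathcal R}$ agrees with $\mathbf X$ on $\mathcal R$ and is zero elsewhere. Let $\mathbf 1_l$ be the indicator vector of $\mathcal C_l$, and set
$$\mathbf P=\sum_{l\le K}\mathbf 1_l\mathbf 1_l^T/n_l,\qquad \mathbf B_{ij}=2\mathbf A_{ij}-1,\qquad\rho=1/\lambda .$$
On the feasible box, $\|\mathbf A-\mathbf L\|_1=\|\mathbf A\|_1-\langle\mathbf B,\mathbf L\rangle$. Hence Program 1 minimizes
$$J(\mathbf L)=\rho\|\mathbf L\|_\star-\langle\mathbf B,\mathbf L\rangle .$$
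The load is $T=T(\lambda)=\sum_iw_i$, where
$$w_i=\lambda\ \text{ for outliers},\qquad w_i=\max\{\lambda/2,\,1/\mathbf{ED}_l\}\ \text{ for } i\in\mathcal C_l. \tag{2}$$

The second statement of Theorem 1 follows from that of Theorem 2. Indeed, $\lambda=(1+\delta)/\mathbf{ED}_{\min}$ gives $T\le(1+\delta)n_{\rm eff}/\mathbf{ED}_{\min}$. Choose $\delta$ with $(1+\delta)(\kappa+\delta)\le\kappa+\epsilon$, and apply Theorem 2 with $\delta$ in place of $\epsilon$. For the rest of this section, assume the hypotheses of Theorem 2(2).

### 7.1. Conditions for Success

**Lemma 1.** *Suppose $\mathbf{PW}=\mathbf{WP}=0$ and $\|\mathbf W\|\le\rho$. If $\mathbf G=\rho\mathbf P+\mathbf W-\mathbf B$ is strictly negative on $\mathcal R$ and strictly positive on $\mathcal R^c$, then Program 1 succeeds.*

*Proof.* The matrix $\mathbf P+\mathbf W/\rho$ is a subgradient of the nuclear norm at $\mathbf L^0$. Therefore $J(\mathbf L)-J(\mathbf L^0)\ge\langle\mathbf G,\mathbf L-\mathbf L^0\rangle$. For feasible $\mathbf L$, the difference $\mathbf L-\mathbf L^0$ is nonpositive on $\mathcal R$ and nonnegative on $\mathcal R^c$. The inner product is thus positive unless $\mathbf L=\mathbf L^0$. ∎

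### 7.2. Constructing the Dual Certificate

#### 7.2.1. A majorant with vanishing moments

**Lemma 2.** *For every $\xi>0$ there is a polynomial $u\ge b$ on $\mathbb R$ with $\mathbb E[(u-b)(Z)\,(1+Z^{2r})]\le\xi$.*

*Proof.* We use only that $b$ is monotone and $|b|\le2$. Given $R\ge1$, approximate $b$ from above on $[-R,R]$ by a continuous function and apply the Weierstrass theorem. This gives a trigonometric polynomial $\psi$ of period $4R$ with
$$|\psi|\le3\text{ on }\mathbb R,\qquad\psi\ge b\text{ on }[-R,R],\qquad\int_{-R}^R(\psi-b)\le1/R .$$
Then $\psi(z)+5(z/R)^2\ge b(z)$ everywhere. The weighted expectation of the excess tends to zero as $R\to\infty$. Fix $R$ so that it is at most $\xi/2$.

There is a constant $M$ with $|\psi^{(j)}|\le M^{j}$ for all $j\ge1$. Replace $\psi$ by its Taylor polynomial of degree $2k-1$ plus $(Mz)^{2k}/(2k)!$. This raises $\psi$ by an amount between $0$ and $2(Mz)^{2k}/(2k)!$. Since $\mathbb EZ^{2j}=(2j-1)!!$, the weighted expectation of the increase tends to zero as $k\to\infty$. ∎

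**Lemma 3.** *For every $\kappa'>\kappa$ there are $\eta>0$ and a polynomial $f_\infty\ge b+\eta(1+z^{2r})$ such that*
$$\mathbb E[f_\infty(Z)Z^k]=0\quad(0\le k<2r),\qquad\mathbb E[f_\infty(Z)Z^{2r}]=\kappa'.$$

*Proof.* Let $V$ be the space of polynomials $\Pi=\sum_{m\le2r}\pi_mz^m$, and define
$$\ell(\Pi)=\kappa'\pi_{2r}-\mathbb E[b(Z)\Pi(Z)].$$
By the definitions of $r$ and $\kappa$, we have $\ell(Q^2)>0$ for every nonzero $Q$ of degree at most $r$. A nonnegative univariate polynomial is a sum of squares, so $\ell$ is positive on every nonzero nonnegative $\Pi\in V$. By compactness, for some $\eta>0$ the same is true of
$$\ell_\eta(\Pi)=\ell(\Pi)-\eta\,\mathbb E[(1+Z^{2r})\Pi(Z)].$$

Consider the convex set of functionals $\Pi\mapsto\mathbb E[(u-b)\Pi]$ on $V$, where $u$ ranges over all polynomials with $u\ge b$. We claim that it contains $\ell_\eta$.

Otherwise, separation in finite dimension gives a nonzero $\Pi\in V$ with $\ell_\eta(\Pi)\le\mathbb E[(u-b)\Pi]$ for all such $u$. Add any square $Q^2$ to the polynomial of Lemma 2 and let $\xi\to0$. This yields
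$$\ell_\eta(\Pi)\le\mathbb E[Q^2\Pi]\quad\text{for every polynomial }Q .$$
Taking $Q=0$ gives $\ell_\eta(\Pi)\le0$. Scaling $Q$ gives $\mathbb E[Q^2\Pi]\ge0$ for all $Q$. Polynomials are dense in $L^2\big((1+z^{2r})e^{-z^2/2}dz\big)$, so $\Pi\ge0$. This contradicts the positivity of $\ell_\eta$.

Take $u$ representing $\ell_\eta$, and put $f_\infty=u+\eta(1+z^{2r})$. ∎

We now pass to the sphere. Let $h_0,h_1,\dots$ be the orthonormal polynomials of the law of $z_{12}$, with positive leading coefficients. Let $Y_m(x)\in\mathbb R^{N_m}$ list an orthonormal basis of the spherical harmonics of degree $m$. The addition formula and the dimension count (see [13, 15]) give
$$h_m(\sqrt d\langle x,y\rangle)=\frac{\langle Y_m(x),Y_m(y)\rangle}{\sqrt{N_m}},\qquad|Y_m(x)|^2=N_m\sim\frac{d^m}{m!}. \tag{3}$$
The moments of $z_{12}$ converge to those of $Z$, so $h_m\to\mathrm{He}_m/\sqrt{m!}$ coefficientwise.

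Apply Lemma 3 with $\kappa'=\kappa+\epsilon/2$, and expand $f_\infty=\sum_ma_mh_m$. The number of terms is fixed, and each $a_m$ converges as $d\to\infty$. The limit is $0$ for $m<2r$ and $\kappa'/\sqrt{(2r)!}$ for $m=2r$. Hence, for large $d$,
$$f:=\sum_{m\ge2r}a_mh_m\ \ge\ b+\frac\eta2,\qquad\alpha:=\frac{a_{2r}}{\sqrt{N_{2r}}}=\frac{\kappa'+o(1)}{d^r}. \tag{4}$$

#### 7.2.2. Norms of kernel matrices

We use three published results.

- *Hypercontractivity* [17]. A spherical harmonic $g$ of degree $m$ satisfies $\|g\|_{L^p}\le(p-1)^{m/2}\|g\|_{L^2}$ for $p\ge2$.
- *Sample covariance* [18, Corollary 2]. Let $X_1,\dots,X_k\in\mathbb R^N$ be i.i.d., centered and isotropic, with $k\ge2N$. Suppose $\mathbb E\langle X_1,y\rangle^6\le\mu$ for all unit vectors $y$. With probability at least $1-1/N$,
$$\Big\|\sum_iX_iX_i^T-k\mathbf I\Big\|\le C_\mu\Big(\max_i|X_i|^2+\sqrt{kN}\Big). \tag{5}$$
- *Decoupling* [19]. Let $(x_j')$ be an independent copy of $(x_j)$. For Banach-valued kernels $g_{ij}$ and an absolute constant $C$,
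$$\mathbb P\Big(\big\|\sum_{i\ne j}g_{ij}(x_i,x_j)\big\|\ge s\Big)\le C\,\mathbb P\Big(C\big\|\sum_{i\ne j}g_{ij}(x_i,x'_j)\big\|\ge s\Big).$$

Let $\mathbf H_m$ have off-diagonal entries $h_m(z_{ij})$ and zero diagonal.

**Lemma 4.** *Fix $m\ge1$, and write $N=N_m$ and $Y_i=Y_m(x_i)$. There is $C=C(m)$ such that each of the following holds w.h.p.*

*(a) For a given deterministic $I\subseteq[n]$, $\ \big\|\sum_{i\in I}Y_iY_i^T\big\|\le|I|+C(N+\sqrt{nN})$.*

*(b) $\|\mathbf H_m\|\le C(n/\sqrt N+\sqrt n)$.*

*Proof.* The $Y_i$ are centered and isotropic, their one-dimensional projections have bounded sixth moments, and $|Y_i|^2=N\to\infty$. Thus (a) follows from (5), after adding independent samples if $|I|<2N$.

For (b), decoupling reduces the problem to the matrix $\mathbf H'$ with entries $h_m(\sqrt d\langle x_i,x_j'\rangle)$. We may include its diagonal, whose entries have bounded sixth moments and so are all at most $\sqrt n$ in magnitude w.h.p. We also add independent points $x_i$ so that $\mathbf H'$ has $2n$ rows $R_i\in\mathbb R^n$.

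Given $x_i$, the quantity $|R_i|^2$ is a sum of $n$ i.i.d. variables with mean one and bounded fourth moment. So $\mathbb P(|R_i|^2>2n)=O(n^{-2})$, and $\max_i|R_i|^2\le2n$ w.h.p.

Given $(x_j')$, the rows are i.i.d. and centered. Their covariance is $\Sigma=\big(\langle Y_m(x_j'),Y_m(x_k')\rangle/N\big)_{j,k}$. By (a), w.h.p. $\Sigma\preceq v\mathbf I$, where $v=C'(1+n/N)\ge1$. On this event, take independent standard Gaussian vectors $g_i\in\mathbb R^n$ and set
$$X_i=v^{-1/2}\big(R_i+(v\mathbf I-\Sigma)^{1/2}g_i\big).$$
These vectors are conditionally i.i.d. and isotropic, and their projections have bounded sixth moments by hypercontractivity. Also $\max_i|X_i|^2=O(n)$ w.h.p.

By (5), the matrix with rows $X_i$ has norm $O(\sqrt n)$ w.h.p. So does the matrix with rows $g_i$. Therefore $\|\mathbf H'\|=O(\sqrt{vn})$, which proves (b). ∎

#### 7.2.3. The candidate $\mathbf W_0$

The hypotheses give $\lambda/2\le w_i\le\lambda$. With (4), they also give
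$$\lambda n\le2T,\qquad \frac n{d^r}\le\frac{2\rho}\epsilon,\qquad\alpha T\le\theta+o(1),\quad\text{where }\theta=\frac{\kappa+\epsilon/2}{\kappa+\epsilon}<1. \tag{6}$$
Choose $\delta>0$ such that $1/\delta$ is an integer, $\theta(1+2\delta)\le1-3\delta$, and $(1-\delta)(1+\epsilon)\ge1$. Set
$$\mathbf W_0=\mathbf F+\boldsymbol\Xi+\mathbf D,$$
with the following three terms.

- $\mathbf F_{ij}=f(z_{ij})$ for off-diagonal $(i,j)\in\mathcal R^c$, and $\mathbf F_{ij}=0$ otherwise.
- $\boldsymbol\Xi=\mathbf B-\bar{\mathbf B}$, where $\bar{\mathbf B}=\mathbb E[\mathbf B\mid x_1,\dots,x_n]$.
- $\mathbf D$ is diagonal, with $\mathbf D_{ii}=2$ for outliers and $\mathbf D_{ii}=\rho-(1-\delta)/w_i$ for clustered nodes.

On clustered nodes we have $(1+\epsilon)\rho\le1/w_i\le2\rho$, and hence $-(1-2\delta)\rho\le\mathbf D_{ii}\le0$. This negative shift is how a cluster uses its spare effective density.

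**Lemma 5.** *If $c$ is small enough, then $\|\mathbf W_0\|\le\rho$ w.h.p.*

*Proof.* All estimates below hold w.h.p. Write $N=N_{2r}$ and $Y_i=Y_{2r}(x_i)$. Let $\boldsymbol\Gamma=(\alpha\langle Y_i,Y_j\rangle)_{i,j}$ if $N\le n$, and let $\boldsymbol\Gamma=0$ otherwise. In both cases $\boldsymbol\Gamma\succeq0$. We first show that
$$\|\mathbf F+\boldsymbol\Xi-\boldsymbol\Gamma\|\le\delta\rho. \tag{7}$$

We have $\mathbf F=\sum_{m\ge2r}a_m\big(\mathbf H_m-(\mathbf H_m)_{\mathcal R}\big)$, so there are four contributions to (7).

1. Since $\|(\mathbf H_m)_{\mathcal R}\|\le\|\mathbf H_m\|$, Lemma 4(b) bounds the terms with $m>2r$ by $O(n/d^{\,r+1/2}+\sqrt n)$.
2. If $N\le n$, then $a_{2r}\mathbf H_{2r}-\boldsymbol\Gamma=-a_{2r}\sqrt N\,\mathbf I$ by (3). If $N>n$, Lemma 4(b) applies to $\mathbf H_{2r}$. In either case $\|a_{2r}\mathbf H_{2r}-\boldsymbol\Gamma\|=O(\sqrt n)$.
3. Fix $\gamma>0$. Since every cluster has size $o(n)$, the clusters can be packed into $O(1/\gamma)$ groups of at most $\gamma n$ nodes. Apply Lemma 4(b) to each group, enlarged to $\lceil\gamma n\rceil$ nodes. This gives $\|(\mathbf H_{2r})_{\mathcal R}\|=O(\gamma n/d^r+\sqrt n)$, with a constant independent of $\gamma$.
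4. Given the points, $\boldsymbol\Xi$ is symmetric with independent, bounded, centered entries. Thus $\|\boldsymbol\Xi\|=O(\sqrt n)$ [20, Section 4.4].

By (6) and $\sqrt n\le c\rho$, the total is $O(\gamma+c+d^{-1/2})\,\rho$. Taking $\gamma$ and $c$ small proves (7).

Next we show that
$$\boldsymbol\Gamma\preceq(1-2\delta)\operatorname{diag}(1/w_i). \tag{8}$$
We may assume $N\le n$. Then (8) is equivalent to $\alpha\|\sum_iw_iY_iY_i^T\|\le1-2\delta$. Let $I_k=\{i:w_i>k\delta\lambda\}$ for $0\le k<1/\delta$. Node $i$ belongs to exactly $\lceil w_i/(\delta\lambda)\rceil$ of these sets. Applying Lemma 4(a) to each set gives
$$\Big\|\sum_iw_iY_iY_i^T\Big\|\le\delta\lambda\sum_k\big(|I_k|+2C\sqrt{nN}\big)\le T+\delta\lambda n+2C\lambda\sqrt{nN}.$$
Multiply by $\alpha=a_{2r}/\sqrt N$ and use (6). The result is at most $\theta(1+2\delta)+O(c)+o(1)$, which proves (8) for small $c$.

The diagonal entries of $(1-2\delta)\operatorname{diag}(1/w_i)+\mathbf D$ equal $\rho-\delta/w_i$ on clustered nodes and $(1-2\delta)\rho+2$ on outliers. Both are at most $(1-\delta)\rho$ for large $n$. Hence
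$$-(1-2\delta)\rho\,\mathbf I\preceq\boldsymbol\Gamma+\mathbf D\preceq(1-\delta)\rho\,\mathbf I .$$
Combining this with (7) completes the proof. ∎

#### 7.2.4. Correcting the candidate

Let $\mathbf W=(\mathbf I-\mathbf P)\mathbf W_0(\mathbf I-\mathbf P)$. Then $\mathbf{PW}=\mathbf{WP}=0$ and $\|\mathbf W\|\le\|\mathbf W_0\|$.

**Lemma 6.** *The largest absolute entry of $\mathbf W-(\mathbf W_0-\mathbf{DP})$ tends to zero in probability.*

*Proof.* Put $\mathbf X=\mathbf F+\boldsymbol\Xi$. Since $\mathbf D$ commutes with $\mathbf P$, the matrix in question equals $\mathbf{PXP}-\mathbf{PX}-\mathbf{XP}$. The entries of $\mathbf{PXP}$ are averages of entries of $\mathbf{XP}$, and $\mathbf{PX}=(\mathbf{XP})^T$. It therefore suffices to control the averages $n_l^{-1}\sum_{k\in\mathcal C_l}\mathbf X_{ik}$.

If $i\in\mathcal C_l$, the terms $\mathbf F_{ik}$ vanish. Otherwise, given $x_i$, they are i.i.d. with bounded moments, and they are centered because $f$ has no $h_0$ component. The terms $\boldsymbol\Xi_{ik}$ are bounded, centered and independent given the points.

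A tenth-moment bound shows that each average exceeds a fixed positive number in magnitude with probability $O(n_l^{-5})$. This is $O(n^{-5/2})$, because $n_l\ge\mathbf{ED}_l\ge\sqrt n/c$. A union bound over the at most $n^2$ pairs $(i,l)$ finishes the proof. ∎

### 7.3. The Final Step

By Lemma 6, up to a uniformly vanishing entrywise error,
$$\mathbf G=\rho\mathbf P+\mathbf W-\mathbf B=(\rho\mathbf I-\mathbf D)\mathbf P+\mathbf D+\mathbf F-\bar{\mathbf B}.$$
We check the signs of the right side.

- An off-diagonal entry in $\mathcal R^c$ equals $f(z_{ij})-b(z_{ij})\ge\eta/2$.
- The diagonal entry of an outlier equals $2-1=1$.
- For $i,j\in\mathcal C_l$, we have $\mathbf D_{ij}\le0$ and $\bar{\mathbf B}_{ij}\ge2p_l-1$. Since $1/w_i\le\mathbf{ED}_l$, the entry is at most
$$\frac{1-\delta}{w_in_l}-(2p_l-1)\le-\delta(2p_l-1).$$

All three margins are bounded away from zero. Lemmas 1 and 5 now prove Theorem 2(2). ∎

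## 8. PROOFS FOR FAILURE

Each mode of failure has an explicit descent direction. We write $o_P$ and $O_P$ for orders in probability.

**Lemma 7.** *Fix $\epsilon\in(0,1)$ and a deterministic sequence $\lambda_0\to0$. Each of the following holds w.h.p.*

1. *If $\lambda_0\mathbf{ED}_{\min}\le1-\epsilon$, Program 1 fails for all $\lambda\le\lambda_0$.*
2. *Program 1 fails for all $\lambda\ge(1+\epsilon)/\sqrt{qn}$.*
3. *If $\lambda_0\mathbf{ED}_{\min}\ge1/2$ and $(\kappa-\epsilon)T(\lambda_0)\ge d^r$, Program 1 fails for all $\lambda\ge\lambda_0$.*

The first two statements are the obstructions found in [4]. The third is due to the geometry.

*Proof.* Computing the mean and variance of $\mathbf 1_l^T\mathbf B\mathbf 1_l$ gives
$$\mathbb E\,\big|\mathbf 1_l^T\mathbf B\mathbf 1_l-n_l\mathbf{ED}_l\big|\le3n_l. \tag{9}$$

**First statement.** Remove from $\mathbf L^0$ a cluster $l$ that attains $\mathbf{ED}_{\min}$. By (9), $J$ changes by $n_l(-\rho+\mathbf{ED}_{\min}+O_P(1))$. This is negative for all $\rho\ge1/\lambda_0$ w.h.p.

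**Second statement.** Let $\mathbf E=\mathbf A-\mathbf A_{\mathcal R}$. By pairwise independence, it has $e=(q+o_P(1))n^2$ nonzero entries. The matrix $\mathbf L^0+\mathbf E$ is feasible. We have $\langle\mathbf B,\mathbf E\rangle=e$ and $\|\mathbf E\|_\star\le\sqrt{ne}$, so $J$ decreases whenever $\rho<\sqrt{e/n}$.

**Third statement.** Put $\rho_0=1/\lambda_0$, and define $w_i$ and $T$ by (2) at $\lambda_0$. Then $\lambda_0/2\le w_i\le2\lambda_0$. Call cluster $l$ *light* if $\mathbf{ED}_l<2\rho_0$ and *heavy* otherwise. Let $w_{(l)}$ be the common weight of its nodes. Thus $1/w_i$ equals $\rho_0$ on outliers, $2\rho_0$ on heavy clusters, and $\mathbf{ED}_l$ on a light cluster $l$.

Let $Q$ be monic of degree $r$ with $\beta(Q)=\kappa$. Define
$$\Pi=Q^2=\sum_m\pi_mz^m,\qquad M=\sum_m|\pi_m|d^{m/2}=(1+o(1))d^r,\qquad\boldsymbol\Psi_{ij}=w_iw_j\Pi(z_{ij}).$$
Since $|z_{ij}|\le\sqrt d$, we have $0\le\Pi(z_{ij})\le M$, including on the diagonal. Each matrix $(w_iw_jz_{ij}^m)$ is positive semidefinite, so its nuclear norm equals its trace. Consequently
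$$\|\boldsymbol\Psi_{I\times I}\|_\star\le M\sum_{i\in I}w_i^2\qquad\text{for all }I\subseteq[n]. \tag{10}$$

Consider the direction
$$\mathbf E=\boldsymbol\Psi-\sum_{l\text{ heavy}}\boldsymbol\Psi_{\mathcal C_l\times\mathcal C_l}-M\sum_{l\text{ light}}w_{(l)}^2\mathbf 1_l\mathbf 1_l^T .$$
It is nonnegative on $\mathcal R^c$ and nonpositive on $\mathcal R$. Hence $\mathbf L^0+s\mathbf E$ is feasible for small $s>0$.

The last term of $\mathbf E$ only rescales blocks of $\mathbf L^0$. For small $s$, it lowers the nuclear norm by exactly $sM\sum_{l\text{ light}}n_lw_{(l)}^2$. Applying (10) to the other two terms, we obtain
$$\|\mathbf L^0+s\mathbf E\|_\star-\|\mathbf L^0\|_\star\le sM\Big(\sum_{i\text{ outlier}}w_i^2+2\sum_{l\text{ heavy}}n_lw_{(l)}^2\Big). \tag{11}$$

For the linear term, discard the nonnegative contributions $\mathbf B_{ii}\boldsymbol\Psi_{ii}$. This leaves
$$\langle\mathbf B,\mathbf E\rangle\ge\sum_{(i,j)\in\mathcal R^c,\,i\ne j}\mathbf B_{ij}\boldsymbol\Psi_{ij}-\sum_{(i,j)\in\mathcal R,\,i\ne j}\boldsymbol\Psi_{ij}-M\sum_{l\text{ light}}w_{(l)}^2\,\mathbf 1_l^T\mathbf B\mathbf 1_l. \tag{12}$$
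The weights are comparable and the clusters have size $o(n)$. So the pairs in $\mathcal R$ or on the diagonal carry total weight $\sum w_iw_j=o(T^2)$. We now estimate the three sums in (12).

- In the first sum, the variables $\mathbf B_{ij}\Pi(z_{ij})$, $i>j$, are pairwise independent with bounded variance. Their mean tends to $\beta(Q)=\kappa$, because $z_{12}\to Z$ in law with bounded moments and $b$ is continuous almost everywhere. The sum is therefore $(\kappa+o_P(1))T^2$.
- The second sum is $o_P(T^2)$ by Markov's inequality.
- By (9), the third sum equals $\sum_{l\text{ light}}n_lw_{(l)}^2\mathbf{ED}_l+O_P(\sum_iw_i^2)$. The error is $O_P(\lambda_0T)=o_P(T)$.

The right side of (11) is nonnegative. Thus, for every $\rho\le\rho_0$,
$$
\begin{aligned}
\frac{J(\mathbf L^0+s\mathbf E)-J(\mathbf L^0)}s
&\le M\sum_i\frac{w_i^2}{w_i}+o_P(MT)-(\kappa+o_P(1))T^2\\
&=(1+o_P(1))\,d^rT-(\kappa+o_P(1))T^2\\
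&\le(-\epsilon+o_P(1))T^2 .
\end{aligned}
$$
This is negative w.h.p. ∎

In the next two proofs, we pass to subsequences when splitting into cases.

*Proof of Theorem 2(1).* By Lemma 7(2), we may assume $\lambda<(1+\epsilon)/\sqrt{qn}$, so $\lambda\to0$. Lemma 7(1) then covers the case $\lambda\mathbf{ED}_{\min}\le\max\{1-\epsilon,1/2\}$. In the remaining case the load condition holds, and Lemma 7(3) applies. ∎

*Proof of Theorem 1(1).* For small $\delta>0$, put $\lambda_0=(1-\delta)/\mathbf{ED}_{\min}$ and $\lambda_1=(1+\delta)/\sqrt{qn}$.

If $\lambda_0\ge\lambda_1$, then Lemma 7(1) at $\lambda_1$ and Lemma 7(2) together cover every $\lambda$. For small $\delta$, this includes the case $\mathbf{ED}_{\min}\le(1-\epsilon)\sqrt{qn}$.

Otherwise $\lambda_0\to0$ and $\mathbf{ED}_{\min}\le(\kappa-\epsilon)n_{\rm eff}/d^r$. Since $T(\lambda_0)\ge(1-\delta)n_{\rm eff}/\mathbf{ED}_{\min}$, we have $(\kappa-\epsilon/2)T(\lambda_0)\ge d^r$ for small $\delta$. Parts 1 and 3 of Lemma 7 then cover every $\lambda$. ∎

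## 9. REMAINING PROOFS

*Proof of Theorem 3.* Define
$$\omega_k(\tau)=\max\big\{\mathbb E[Q(Z)^2\mathbb 1\{Z>\tau\}]:\ \deg Q\le k,\ \mathbb EQ(Z)^2=1\big\}.$$
By compactness, $\omega_k$ is continuous and decreases strictly from $1$ to $0$. Let $\tau_k$ solve $\omega_k(\tau_k)=1/2$, and put $q_k=\mathbb P(Z>\tau_k)$. In particular, $q_0=1/2$.

The maximum of $\beta$ over the same polynomials is $2\omega_k(\tau)-1$. Hence $r=\min\{k:\tau\le\tau_k\}$, and $\kappa=0$ exactly when $\tau=\tau_r$.

At $\tau=\tau_k$, take a maximizer $Q$, so that $\beta(Q)=0$. For small $s>0$,
$$\beta\big(Q+s(z-\tau)Q\big)=2s\,\mathbb E\big[|Z-\tau|Q(Z)^2\big]+O(s^2)>0 .$$
Therefore $\tau_{k+1}>\tau_k$.

It remains to show $\tau_k\sim2\sqrt k$, since the Gaussian tail then gives $q_k=e^{-(2+o(1))k}$. The orthonormal Hermite polynomials satisfy
$$ze_i=\sqrt{i+1}\,e_{i+1}+\sqrt i\,e_{i-1}.$$
It follows that $\mathbb E[Z^{2j}Q^2]\le(4(k+j))^j$ for normalized $Q$ of degree at most $k$. Given $\xi>0$, Markov's inequality with a large fixed $j$ shows that $\omega_k(2(1+\xi)\sqrt k)<1/2$ for large $k$.

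In the other direction, fix $j\ge2$ and take $Q=j^{-1/2}(e_{k-j+1}+\dots+e_k)$. The recurrence gives
$$\mathbb E\Big[\Big(\frac Z{2\sqrt k}-1\Big)^2Q(Z)^2\Big]\to\frac1j\qquad(k\to\infty).$$
For $j>2/\xi^2$, Chebyshev's inequality yields $\omega_k(2(1-\xi)\sqrt k)>1/2$ for large $k$. ∎

*Proof of Proposition 1.* Choose a bounded Lipschitz function $\sigma'\ge\sigma$ and a number $q'$ with $\mathbb E\sigma'(Z)<q'<1/2$. By averaging, it suffices to treat sets of size exactly $s=\lceil C\log n\rceil$. Let $\mathcal E$ be the event that $|\langle x_i,x_j\rangle|\le1/s$ for all $i\ne j$. Its complement has probability at most $2n^2e^{-d/(2s^2)}\to0$.

Reveal the nodes of a fixed $s$-set one at a time. Suppose the first $j-1$ points satisfy the inner product bound. Their Gram matrix then has norm at most $2$, so
$$x\mapsto\sum_{i<j}\sigma'(\sqrt d\langle x_i,x\rangle)$$
is $O(\sqrt{sd})$-Lipschitz. Its mean is at most $q'(j-1)$ for large $d$. Concentration on the sphere [20, Section 5.1] and Hoeffding's lemma give, for $y>0$,
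$$\mathbb E\Big[\exp\Big(y\sum_{i<j}\mathbf A_{ij}\Big)\,\Big|\,\text{past}\Big]\le\exp\big(yq'(j-1)+C'y^2s\big).$$

Multiply these bounds and take $y$ to be a small constant. The probability that $\mathcal E$ holds and the set has density at least $1/2$ is then at most $e^{-c's^2}$, with $c'=c'(\sigma)>0$. A union bound over at most $n^s$ sets finishes the proof when $C>1/c'$. ∎

*Proof of Corollary 1.* Take $q<t<\sup\sigma$. The weighted program minimizes $J$ with $\mathbf B_{ij}=2(\mathbf A_{ij}-t)$. Section 7 applies with $b=2(\sigma-t)$ and with $2(p_l-t)$ in place of $2p_l-1$. The only other change is that the margin on an outlier's diagonal entry becomes $2t$. Thus Theorem 1(2) holds with the corresponding $r$, $\kappa$ and $\mathbf{ED}_l=2(1-t)n_l$.

Let $k=\lceil1/(2a)\rceil$. Since $\sigma<\sup\sigma$ on a half-line, compactness gives
$$\max_{Q\ne0,\ \deg Q\le k}\frac{\mathbb E[\sigma(Z)Q(Z)^2]}{\mathbb E[Q(Z)^2]}<\sup\sigma .$$
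Choose $t$ strictly between these two numbers. Then $r>k$, so $n/d^r\le\sqrt n$, and Theorem 1(2) gives the claim. ∎
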